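\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Tri}{{\mathcal T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost quadratic rates for cyclic projections in CAT(0) spaces, and the necessity of a logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, in any complete CAT(0) space, the $n$-th iterate of the method of cyclic projections onto $m$ intersecting convex sets is within $O(\log n/\sqrt n)$ of every set. This improves the exponent $1/4$ given by the known arguments to the optimal exponent $1/2$. The bound extends to resolvents of convex functions and to random orders. We also prove that a logarithmic factor is unavoidable: for every $m\ge 3$, the worst case is at least of order $(\log n)^{1/2-1/m}/\sqrt n$. Thus the quadratic rates of Halpern-type iterations persist without the anchor up to a logarithmic factor, but they do not persist exactly, already for three sets.
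\end{abstract}

\section{Introduction}\label{intro}

Let $X$ be a complete CAT(0) space, $C_1,\dots,C_m$ closed convex subsets with a common point $p$, and $P_1,\dots,P_m$ the corresponding metric projections. The method of cyclic projections starts from $x_0\in X$ and sets
\begin{equation}\label{cyclic}
x_{n+1}=P_m\cdots P_1x_n .
\end{equation}
Its weak convergence was proved by Bregman \cite{Bre65} in Hilbert spaces, and was extended to CAT(0) spaces by Ba\v{c}\'ak, Searston, and Sims \cite{BacSeaSim12} for $m=2$ and by Ariza-Ruiz, L\'opez-Acedo, and Nicolae \cite{AriLopNic15} in general. As there is no uniform rate of convergence, the basic quantitative problem is to bound the errors $d(x_n,C_i)=d(x_n,P_ix_n)$.

For two sets these errors are nonincreasing, and Nicolae \cite{Nic13} obtained a quadratic rate, that is, a bound $O(n^{-1/2})$. For $m\ge3$ monotonicity is lost. The usual approach is then to bound $d(x_n,x_{n+1})$ first and to pass to the individual mappings afterwards, at the price of a square root. In this way Reich and Zalas \cite[Theorem~3.2]{ReiZal23} obtained $o(n^{-1/4})$ for convex sets in Hilbert spaces (see also \cite{Evr23}), by an argument that applies in CAT(0) spaces as well. For linear subspaces they reached $o(n^{-1/2})$, using the bound $\|x_n-x_{n+1}\|=o(1/n)$ of Badea and Seifert \cite{BadSei16}.

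In CAT(0) spaces one can recover the exponent $1/2$ by adding an anchor $u$. For nonexpansive $T,U$ with a common fixed point, Dinis and Pinto \cite{DinPin23} introduced the alternating Halpern-Mann iteration
\begin{equation}\label{HM}
y_n=(1-\alpha_n)Tx_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)Uy_n+\beta_ny_n .
\end{equation}
For $\alpha_n=\frac2{n+2}$ and constant $\beta_n\in(0,1)$, Leu\c{s}tean and Pinto \cite{LeuPin22} proved that $d(x_n,x_{n+1})=O(1/n)$, and deduced quadratic rates for $d(x_n,Tx_n)$ and $d(x_n,Ux_n)$. This approach is not available for \eqref{cyclic}, since in CAT(0) spaces $d(x_n,x_{n+1})$ can be of order $n^{-1/2}$ (Remark~\ref{no-linear}). This leaves the question
\begin{center}
\textit{whether quadratic rates hold in CAT(0) spaces without an anchor.}
\end{center}

We show that they hold up to a logarithmic factor, and that such a factor is needed. Let $\mathcal E_m(n)$ be the supremum of $\max_id(x_n,C_i)$ over all instances of \eqref{cyclic} with $d(x_0,p)\le1$. For every $m\ge3$ there is $c_m>0$ such that, for all large $n$,
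\begin{equation}\label{summary}
c_m\frac{(\log n)^{\frac12-\frac1m}}{\sqrt n}\ \le\ \mathcal E_m(n)\ \le\ m^{3/2}\,\frac{3+\log_2(n+1)}{2\sqrt{n+1}} .
\end{equation}
The upper bound (Theorem~\ref{upper}) holds for resolvents of convex functions with a common minimizer, taken in cyclic or random order. It does not extend to firmly nonexpansive mappings, for which the exponent $1/4$ cannot be improved (Proposition~\ref{quartic}). Its proof compares the orbit with all its dyadic time shifts, instead of only the shift by one step.

The lower bound (Theorem~\ref{lower}) builds on the work of Lytchak and Petrunin \cite{LytPet22}, who showed that three projections onto disjoint convex sets in a CAT(0) space can flip a segment or rotate a disc. We use their flip to rotate a disc that is much wider than the gaps between the sets. We then couple many such rotations, on about $\log n$ time scales, so that their effects add up at time $n$.

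We do not determine the exact power of the logarithm in \eqref{summary}. Our examples are singular spaces, and we make no claim that a logarithm is needed in Hilbert spaces.

Our terminology follows \cite{LeuPin22}. Given a mapping $T$, a function $\varphi:\N\to\N$ is a rate of $T$-asymptotic regularity of $(x_n)$ if
\[
\forall k\in\N\ \forall n\ge\varphi(k)\ \left(d(x_n,Tx_n)\le\frac1{k+1}\right).
\]
With $d(x_n,x_{n+1})$ in place of $d(x_n,Tx_n)$, one speaks of a rate of asymptotic regularity.

\section{Preliminaries}\label{pre}

\subsection{CAT(0) spaces}

We refer to \cite{Bac14,BriHae99} for background. Any four points of a CAT(0) space satisfy the quadrilateral inequality \cite[Section~1.2]{Bac14}
\begin{equation}\label{quad}
d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y').
\end{equation}
Let $X$ be a complete CAT(0) space and $f:X\to[0,\infty]$ be proper, convex and lower semicontinuous. The resolvent $J_fx$ is the unique minimizer of $f+\frac12d(x,\cdot)^2$. For all $x,z\in X$ one has \cite[Section~2.2]{Bac14}
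\begin{equation}\label{res}
2f(J_fx)+d(x,J_fx)^2+d(J_fx,z)^2\le 2f(z)+d(x,z)^2 .
\end{equation}
The projection $P_C$ is the resolvent of the indicator function of $C$. For $\beta\in(0,1)$, the Mann step $(1-\beta)P_Cx+\beta x$ is the resolvent of $\frac{1-\beta}{2\beta}d(\cdot,C)^2$.

The following facts are needed only for the lower bound. Products always carry the $\ell^2$-metric.
\begin{enumerate}
\item[(F1)] Finite products, and pointed countable products, of complete CAT(0) spaces are complete CAT(0) spaces.
\item[(F2)] If two complete CAT(0) spaces are glued along isometric closed convex subsets, the result is a complete CAT(0) space containing both isometrically. For $x,y$ in different pieces, $d(x,y)$ is the infimum of $d(x,z)+d(z,y)$ over $z$ in the common subset \cite[II.11.1]{BriHae99}.
\item[(F3)] A local geodesic in a CAT(0) space is a geodesic \cite[II.1.4]{BriHae99}.
\item[(F4)] The Euclidean cone over a complete CAT(0) space $Y$, with the metric
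\[
d((r,y),(r',y'))^2=r^2+r'^2-2rr'\cos\min\{\pi,d(y,y')\},
\]
is a complete CAT(0) space. The cone over a closed convex subset of $Y$ is closed and convex \cite[I.5.9, I.5.10, II.3.14]{BriHae99}.
\end{enumerate}

\subsection{Sweeps of resolvents}

Fix a complete CAT(0) space $X$, a point $p\in X$ and $m\ge1$. A \emph{sweep} is a tuple $\ff=(f_1,\dots,f_m)$ of convex lower semicontinuous functions $X\to[0,\infty]$ that vanish at $p$. Step sizes are absorbed into the $f_i$ and are not restricted. For $x\in X$, let $x^0=x$ and $x^i=J_{f_i}x^{i-1}$, and define
\[
S_\ff x=x^m,\qquad h_\ff(x)=\Big(\sum_{i=1}^md(x^{i-1},x^i)^2\Big)^{1/2},\qquad F_\ff(x)=2\sum_{i=1}^mf_i(x^i).
\]
We omit the subscript when $\ff$ is fixed. By the Cauchy-Schwarz inequality,
\begin{equation}\label{partial}
d(x,x^i)\le\sqrt m\,h(x)\quad\text{for all }i\le m .
\end{equation}

The first two inequalities below are standard. The third is a variant of the basic estimate for incremental proximal methods (compare \cite{Bac14b}), in which Lipschitz constants are replaced by the steps taken from the comparison point.

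\begin{lemma}\label{sweep}
For every sweep and all $x,y\in X$,
\begin{align}
h(x)^2+F(x)&\le d(x,p)^2-d(Sx,p)^2,\label{S1}\\
(h(x)-h(y))^2&\le d(x,y)^2-d(Sx,Sy)^2,\label{S2}\\
d(Sx,y)^2+F(x)&\le d(x,y)^2+F(y)+m^2h(y)^2.\label{S3}
\end{align}
\end{lemma}
\begin{proof}
Put $u_i=d(x^{i-1},x^i)$ and $v_i=d(y^{i-1},y^i)$. For \eqref{S1}, apply \eqref{res} at $x^{i-1}$ with $z=p$ and sum over $i$. With $z=y^i$, \eqref{res} gives
\begin{equation}\label{res-i}
2f_i(x^i)+u_i^2+d(x^i,y^i)^2\le2f_i(y^i)+d(x^{i-1},y^i)^2 .
\end{equation}
Adding the same inequality with $x,y$ interchanged and using \eqref{quad}, we get
\begin{align*}
u_i^2+v_i^2+2d(x^i,y^i)^2&\le d(x^{i-1},y^i)^2+d(x^i,y^{i-1})^2\\
&\le d(x^{i-1},y^{i-1})^2+d(x^i,y^i)^2+2u_iv_i .
\end{align*}
Hence $\sum_i(u_i-v_i)^2\le d(x,y)^2-d(Sx,Sy)^2$, and \eqref{S2} follows from the triangle inequality in $\R^m$. Finally, by \eqref{quad},
\[
d(x^{i-1},y^i)^2+d(x^i,y)^2\le d(x^{i-1},y)^2+d(x^i,y^i)^2+u_i^2+d(y,y^i)^2 .
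\]
Adding \eqref{res-i} yields
\[
d(x^i,y)^2+2f_i(x^i)\le d(x^{i-1},y)^2+2f_i(y^i)+d(y,y^i)^2 .
\]
Sum over $i$ and use \eqref{partial} to obtain \eqref{S3}.
\end{proof}

\subsection{Quantitative lemmas}

The first lemma is the usual dyadic argument for the borderline embedding of the Besov space $B^{1/2}_{2,\infty}$, written for sequences.

\begin{lemma}\label{dyadic}
Let $n\in\N$ and $B,K\ge0$. Assume that the real sequence $(a_t)$ satisfies $\sum_{t\ge n}a_t^2\le K^2$ and
\[
\sum_{t\ge n}(a_{t+s}-a_t)^2\le sB^2\quad\text{for all }s\ge1 .
\]
Then $a_n\le\frac12qB+2^{-q/2}K$ for all $q\in\N$.
\end{lemma}
\begin{proof}
Let $A_s=\frac1s\sum_{t=n}^{n+s-1}a_t$. By the Cauchy-Schwarz inequality, $A_s\le K/\sqrt s$ and
\[
A_s-A_{2s}=\frac1{2s}\sum_{t=n}^{n+s-1}(a_t-a_{t+s})\le\frac B2 .
\]
Sum over $s=1,2,4,\dots,2^{q-1}$ and note that $A_1=a_n$.
\end{proof}

The second lemma is the suffix averaging argument of Shamir and Zhang \cite{ShaZha13}. We use it only for function values.

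\begin{lemma}\label{suffix}
Let $n\in\N$ and assume that $\sum_{t=k}^nb_t\le(n-k+1)(b_k+c_k)$ for all $k\le n$. Then, for all $q\le n$,
\[
b_n\le\frac1{q+1}\sum_{t=n-q}^nb_t+\sum_{s=1}^q\frac{c_{n-s}}s .
\]
\end{lemma}
\begin{proof}
Let $V_s=\frac1s\sum_{t=n-s+1}^nb_t$. The hypothesis says that $V_{s+1}\le b_{n-s}+c_{n-s}$. Hence $sV_s=(s+1)V_{s+1}-b_{n-s}\le sV_{s+1}+c_{n-s}$. Divide by $s$ and sum over $s=1,\dots,q$.
\end{proof}

\section{Main results}\label{main}

\subsection{Almost quadratic rates in CAT(0) spaces}

In this subsection $(\ff_n)_{n\in\N}$ is a sequence of independent, identically distributed sweeps. To avoid questions of measurability, we assume that they are drawn from a countable family. Let $x_0\in X$, let $K\in\N^*$ satisfy $K\ge d(x_0,p)$, and define
\begin{equation}\label{iter}
x_{n+1}=S_{\ff_n}x_n .
\end{equation}
If the family has a single member, then nothing is random and \eqref{iter} is the cyclic proximal point algorithm, which includes \eqref{cyclic}. We use the notations
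\[
a_n=\big(\Ex\,h_{\ff_n}(x_n)^2\big)^{1/2},\qquad b_n=\Ex\,F_{\ff_n}(x_n),\qquad\lambda_n=2+\lceil\log_2(n+1)\rceil .
\]

\begin{theorem}\label{upper}
For all $n,q\in\N$,
\begin{equation}\label{main-q}
a_n\le\frac{qmK}{2\sqrt{n+1}}+\frac K{2^{q/2}} .
\end{equation}
Furthermore,
\begin{equation}\label{main-log}
a_n\le\frac{mK\lambda_n}{2\sqrt{n+1}}\qquad\text{and}\qquad a_n^2+b_n\le\frac{m^4K^2\lambda_n^3}{2(n+1)} .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{S1}, $d(x_n,p)\le K$ for all $n$, all the random variables below are bounded, and
\begin{equation}\label{A}
\sum_{t\ge0}(a_t^2+b_t)\le K^2 .
\end{equation}
Let $k\in\N$ and $s\ge1$. For $t\ge k$, apply \eqref{S3} to the sweep $\ff_t$ with $x=x_t$ and $y=x_k$. Since $\ff_t$ is independent of $x_k$, the pair $(\ff_t,x_k)$ has the same law as $(\ff_k,x_k)$. Taking expectations and summing over $t=k,\dots,k+s-1$, we get
\begin{equation}\label{B}
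\Ex\,d(x_{k+s},x_k)^2+\sum_{t=k}^{k+s-1}b_t\le s(b_k+m^2a_k^2).
\end{equation}

Next, let $(\ff'_t)$ be an independent copy of $(\ff_t)$, and run it from two starting points:
\[
y_0=x_{k+s},\quad z_0=x_k,\qquad y_{t+1}=S_{\ff'_t}y_t,\quad z_{t+1}=S_{\ff'_t}z_t .
\]
The pair $(\ff'_t,y_t)$ has the law of $(\ff_{k+s+t},x_{k+s+t})$, and $(\ff'_t,z_t)$ has the law of $(\ff_{k+t},x_{k+t})$. By the triangle inequality in $L^2$ and \eqref{S2},
\begin{align*}
(a_{k+s+t}-a_{k+t})^2&\le\Ex\big(h_{\ff'_t}(y_t)-h_{\ff'_t}(z_t)\big)^2\\
&\le\Ex\,d(y_t,z_t)^2-\Ex\,d(y_{t+1},z_{t+1})^2 .
\end{align*}
Summing over $t$ and using \eqref{B}, we obtain
\begin{equation}\label{C}
\sum_{t\ge k}(a_{t+s}-a_t)^2\le\Ex\,d(x_{k+s},x_k)^2\le sm^2(a_k^2+b_k).
\end{equation}
By \eqref{A}, there is $k\le n$ with $a_k^2+b_k\le K^2/(n+1)$. For this $k$, \eqref{C} shows that Lemma~\ref{dyadic} applies with $B=mK/\sqrt{n+1}$. This proves \eqref{main-q}. The choice $q=\lambda_n-2$ gives the first bound in \eqref{main-log}.

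By \eqref{B}, Lemma~\ref{suffix} applies with $c_k=m^2a_k^2$. Take $q=\lfloor n/2\rfloor$. Then $q+1\ge\frac{n+1}2$ and $\sum_{s=1}^q\frac1s\le\lambda_n-2$, and the bound just proved gives $a_{n-s}^2\le\frac{m^2K^2\lambda_n^2}{2(n+1)}$ for $s\le q$. Therefore
\[
a_n^2+b_n\le\frac{K^2}{n+1}\left(\frac{m^2\lambda_n^2}4+2+\frac{m^4\lambda_n^2(\lambda_n-2)}2\right)\le\frac{m^4K^2\lambda_n^3}{2(n+1)},
\]
as $\lambda_n\ge2$.
\end{proof}

\begin{corollary}\label{cor-cyclic}
Let $(f_1,\dots,f_m)$ be a sweep, $T_i=J_{f_i}$, and $x_{n+1}=T_m\cdots T_1x_n$. The following hold for every $i$:
\begin{enumerate}
\item $(x_n)$ is $T_i$-asymptotically regular with rate
\[
\Phi(k)=4m^3K^2(k+1)^2\left\lceil\log_2\big(16mK^2(k+1)^2\big)\right\rceil^2 .
\]
\item If $T_i$ is the projection onto $C_i$, then $d(x_n,C_i)\le\dfrac{m^{3/2}K\lambda_n}{2\sqrt{n+1}}$ for all $n\in\N$.
\end{enumerate}
\end{corollary}
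\begin{proof}
As $T_i$ is nonexpansive, \eqref{partial} gives
\[
d(x_n,T_ix_n)\le d(x_n,x_n^i)+d(x_n^{i-1},x_n)\le2\sqrt m\,a_n .
\]
For $q=\lceil\log_2(16mK^2(k+1)^2)\rceil$ and $n\ge\Phi(k)$, both terms in \eqref{main-q} are at most $\frac1{4\sqrt m(k+1)}$. This proves the first claim. For the second, $x_n^i\in C_i$, so $d(x_n,C_i)\le\sqrt m\,a_n$.
\end{proof}

The second claim is the upper bound in \eqref{summary}. The same proof bounds the root mean square of $\max_id(x_n,C_i)$ when the sets are reshuffled at random before each sweep. The case $m=1$ of Theorem~\ref{upper} gives bounds that do not depend on the number of sets or functions.

\begin{corollary}\label{cor-random}
Let $(j_n)$ be independent copies of a random index $j$ with countably many values, also independent of $j$.
\begin{enumerate}
\item If the closed convex sets $C_j\subseteq X$ contain $p$ and $x_{n+1}=P_{C_{j_n}}x_n$, then
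\[
\Ex\,d(x_n,C_j)^2\le\frac{K^2\lambda_n^2}{4(n+1)} .
\]
\item Let $X$ be a Hilbert space, and let $g_j\ge0$ be convex functions with $L$-Lipschitz gradients and $g_j(p)=0$. If $0<\gamma\le1/L$ and $x_{n+1}=x_n-\gamma\nabla g_{j_n}(x_n)$, then
\[
\Ex\,g_j(x_n)\le\frac{K^2\lambda_n^3}{4\gamma(n+1)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $\Ex\,d(x_n,C_j)^2=a_n^2$. In the second, $\gamma g_j$ is convex with a nonexpansive gradient. By Moreau's theorem \cite{Mor65}, $\gamma g_j(x)=\min_y\big(f_j(y)+\frac12\|x-y\|^2\big)$ for a proper convex lower semicontinuous $f_j$, and $J_{f_j}=Id-\gamma\nabla g_j$. The functions $f_j$ and $\gamma g_j$ have the same minimum and the same minimizers. Hence $(f_j)$ is a sweep with $m=1$, and $h^2+F=2\gamma g_j$.
\end{proof}

For comparison, with $\gamma=1/L$ the earlier bounds known to us are $O(n^{-1/2})$ in general \cite{Att25} and $O(n^{-3/4})$ for quadratic functions \cite{DerDon26}.

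\subsubsection{Comparison with the alternating Halpern-Mann iteration}

\begin{remark}\label{anchored}
Let $S=P_m\cdots P_1$, and let $(x_n)$ be given by \eqref{HM} with $T=S$, $U=Id$, $u=x_0$ and $\alpha_n=\frac2{n+2}$. Then $d(x_n,C_i)\le4K\sqrt{m/(n+2)}$ for all $i$ and $n$.
\end{remark}
\begin{proof}
We have $d(x_n,p)\le K$ and, by \cite[Proposition~3.4]{LeuPin22}, $d(x_n,x_{n+1})\le\frac{4K}{n+2}$. Moreover, $d(x_{n+1},Sx_n)\le2K\alpha_n=\frac{4K}{n+2}$. By \eqref{S1}, $h(x_n)^2\le2Kd(x_n,Sx_n)\le\frac{16K^2}{n+2}$. Apply \eqref{partial}.
\end{proof}

Thus, for projections, the anchored bound differs from Corollary~\ref{cor-cyclic} only by a logarithm in $n$. For general firmly nonexpansive mappings, removing the anchor costs a power of $n$.

\begin{proposition}\label{quartic}
There are a firmly nonexpansive linear mapping $T$ and a linear isometry $U$ of $\ell^2(\mathbb Z)$ with the following property. For every $n\ge1$ there is a unit vector $x_0$ for which \eqref{HM}, with all $\alpha_k=0$ and $\beta_k=\frac12$, satisfies $\|x_n-Tx_n\|\ge\frac15n^{-1/4}$.
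\end{proposition}
\begin{proof}
Let $(Tx)(j)=\frac12(x(j)+x(j-1))$, let $P$ set the coordinates $j>0$ to zero, and let $U=2P-Id$. Since $PTP=PT$, we have $x_n=PT^nx_0$. Let $x_0$ be the normalized indicator of $\{j:|j+n/2|\le\sqrt n\}$, a set with at most $3\sqrt n$ elements. Chebyshev's inequality for the binomial distribution gives $x_n(0)\ge\frac34(3\sqrt n)^{-1/2}$. Finally, $(Tx_n-x_n)(1)=\frac12x_n(0)$.
\end{proof}

\subsection{A logarithmic factor is necessary}

\begin{theorem}\label{lower}
For every $m\ge3$ there is $c_m>0$ such that the following holds for all sufficiently large $n$. There are a complete CAT(0) space, closed convex subsets $C_1,\dots,C_m$ with a common point $p$, and $x_0$ with $d(x_0,p)=1$, such that \eqref{cyclic} satisfies
\[
d(x_n,C_1)\ge c_m\frac{(\log n)^{\frac12-\frac1m}}{\sqrt n}.
\]
\end{theorem}

We first construct sets that need not intersect. The next lemma supplies the common point.

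\begin{lemma}\label{cone}
Let $D_1,\dots,D_m$ be nonempty closed convex subsets of a complete CAT(0) space $Y$. Let $y^0,y^1,\dots,y^q$ be obtained by projecting onto $D_1,\dots,D_m,D_1,\dots$ in turn. Put $\delta_t=d(y^{t-1},y^t)$ and assume that $\sum_{t=1}^q\delta_t^2\le\varrho^2$, where $\varrho>0$.

Let $X$ be the Euclidean cone over $(Y,d/\varrho)$ and $C_i$ the cone over $D_i$. Then the corresponding projections of $(1,y^0)$ onto the sets $C_i$ are points $(r_t,y^t)$ with $r_t\in[\frac12,1]$, and the $t$-th step has length at least $\delta_t/(3\varrho)$.
\end{lemma}
\begin{proof}
We may assume that $\varrho=1$, so that $\delta_t\le1$. By the formula in (F4), the projection of $(r,y^{t-1})$ onto the next set is $(r\cos\delta_t,y^t)$, at distance $r\sin\delta_t$. Moreover, $\prod_t\cos\delta_t\ge1-\frac12\sum_t\delta_t^2\ge\frac12$ and $\sin\delta_t\ge\frac23\delta_t$.
\end{proof}

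All the sets $C_i$ contain the apex of the cone, which is at distance $1$ from $(1,y^0)$.

\subsubsection{Slow rotations by three projections}

The main point of the next proposition is that a disc of radius $r$ can be rotated through a small angle $\theta$, without any contraction, by steps of length only $O(r\sqrt{|\theta|})$.

\begin{proposition}\label{rotation}
There is an absolute constant $c$ with the following property. Let $r>0$, $|\theta|\le1$, and $D=\{z\in\CC:|z|\le r\}$. There are a complete CAT(0) space $Y$, isometric embeddings $\iota_0,\iota_1,\iota_2:D\to Y$, and numbers $0\le\ell_1,\ell_2,\ell_3\le cr\sqrt{|\theta|}$ such that, for all $z,z'\in D$,
\begin{align*}
d(\iota_0z,\iota_1z')^2&=|e^{\ii\theta}z-z'|^2+\ell_1^2,\\
d(\iota_1z,\iota_2z')^2&=|z-z'|^2+\ell_2^2,\\
d(\iota_2z,\iota_0z')^2&=|z-z'|^2+\ell_3^2 .
\end{align*}
\end{proposition}
\begin{proof}
For $\theta=0$ take $Y=D$. Assume that $\theta\ne0$.

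\emph{Step 1: three nearby mirrors.} Let $e_0,e_1,e_2,e_3=e_0$ be the vertices of an equilateral triangle of area $|\theta|$ on the unit sphere of $\R^3$. Its diameter $\epsilon$ is $O(\sqrt{|\theta|})$. Let $\nu_j$ be the midpoint of the arc from $e_{j-1}$ to $e_j$, and let $\rho_j$ be the reflection of $\R^3$ in the plane $\nu_j^\perp$.

The reflection $\rho_j$ fixes $e_{j-1}\times e_j$ and sends the unit tangent of the arc at $e_{j-1}$ to its unit tangent at $e_j$. So it maps $e_{j-1}^\perp$ onto $e_j^\perp$ by parallel transport. By the Gauss-Bonnet theorem, $\rho_3\rho_2\rho_1$ rotates $e_0^\perp$ through the angle $|\theta|$. We identify $e_0^\perp$ with $\CC$ so that this rotation is multiplication by $e^{\ii\theta}$. Put
\[
b=r\epsilon,\qquad\kappa=\sqrt8\,b,\qquad Z=\{z\in\R^3:|\ip z{\nu_j}|\le b\text{ for }j=1,2,3\}.
\]
The closed convex set $Z$ contains the disc of radius $r$ about $0$ in each plane $e_j^\perp$.

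\emph{Step 2: one block for each mirror.} We use the product of two tripods, as in \cite{LytPet22}. Let $\Tri$ consist of three half-lines, numbered $0,1,2$, glued at their origins. For $|u|\le b$, let $\pi_a(u)\in\Tri^2$ be the point whose two coordinates lie on half-line $a$, at the positive distances $b+u/\sqrt2$ and $b-u/\sqrt2$ from the origin. Each $\pi_a$ is isometric, and
\[
d(\pi_a(u),\pi_{a'}(u'))^2=(u+u')^2+\kappa^2\quad\text{for }a\ne a'.
\]
Let $(t_0,t_1,t_2,t_3)=(4,3,3,4)$ and $Y_j=\nu_j^\perp\times\Tri^2\times\R$ for $j=1,2,3$. Writing $z=z^\perp+u\nu_j$ with $z^\perp\in\nu_j^\perp$, define isometric embeddings of $Z$ into $Y_j$ by
\begin{gather*}
\sigma_j^-z=(z^\perp,\pi_0(u),\kappa t_{j-1}),\qquad\sigma_j^+z=(z^\perp,\pi_1(u),\kappa t_j),\\
\tau_jz=(z^\perp,\pi_2(-u),0).
\end{gather*}
With $\kappa_1=\kappa_3=\sqrt2\,\kappa$ and $\kappa_2=\kappa$, we have
\begin{equation}\label{block}
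\begin{split}
d(\sigma_j^-z,\sigma_j^+z')^2&=|\rho_jz-z'|^2+\kappa_j^2,\\
d(\sigma_j^-z,\tau_jz')^2&=|z-z'|^2+(1+t_{j-1}^2)\kappa^2,\\
d(\sigma_j^+z,\tau_jz')^2&=|z-z'|^2+(1+t_j^2)\kappa^2 .
\end{split}
\end{equation}
Two half-lines of $\Tri$ form a line, so any two of the three copies of $Z$ lie in a convex Euclidean subspace of $Y_j$. Give such a subspace the coordinates in which the half-line used by $\sigma_j^+$ is positive. Then $\tau_jz$ and $\sigma_j^-(\rho_jz)$, whenever the latter is defined, are obtained from $\sigma_j^+z$ by the translations
\begin{equation}\label{transl}
(0,-2b,-2b,-\kappa t_j)\qquad\text{and}\qquad(0,-2b,-2b,\kappa(t_{j-1}-t_j)),
\end{equation}
respectively. Both are orthogonal to $\sigma_j^+(Z)$. The same holds with $\sigma_j^+,\sigma_j^-$ and $t_j,t_{j-1}$ interchanged.

\emph{Step 3: gluing.} Let $j\in\{1,2\}$. By Step 2, the segments $[\sigma_j^+z,\tau_jz]$, $z\in Z$, fill a closed convex subset of $Y_j$ isometric to $\Pi=Z\times[0,\sqrt{10}\,\kappa]$. So do the segments $[\sigma_{j+1}^-z,\tau_{j+1}z]$ in $Y_{j+1}$. Glue $Y_2$ to $Y_1$, and then $Y_3$ to the result, along these copies of $\Pi$. By (F2) we obtain a complete CAT(0) space $Y$, in which $\sigma_j^+=\sigma_{j+1}^-$ and $\tau_1=\tau_2=\tau_3$.

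Let $\iota_0,\iota_1,\iota_2$ be the restrictions of $\sigma_1^-,\sigma_3^+,\tau_1$ to $D\subseteq e_0^\perp$. By \eqref{block}, the last two identities of the proposition hold with $\ell_2=\ell_3=\sqrt{17}\,\kappa$.

\emph{Step 4: the first identity.} Let $\ell_1=\kappa_1+\kappa_2+\kappa_3$. Given $z,z'\in D$, put $z_0=z$ and $\Delta_0=e^{-\ii\theta}z'-z$. Define $z_j=\rho_jz_{j-1}$, $\Delta_j=\rho_j\Delta_{j-1}$, and
\[
y_j=z_j+\frac{\kappa_1+\dots+\kappa_j}{\ell_1}\Delta_j\quad(0\le j\le3),\qquad H=\big(|\Delta_0|^2+\ell_1^2\big)^{1/2}.
\]
Then $y_j\in Z$, $y_0=z$, $y_3=z'$, and
\begin{equation}\label{offset}
y_j-\rho_jy_{j-1}=\frac{\kappa_j}{\ell_1}\Delta_j,\qquad y_j-\rho_{j+1}y_{j+1}=-\frac{\kappa_{j+1}}{\ell_1}\Delta_j .
\end{equation}
By \eqref{block}, the segment $[\sigma_j^-y_{j-1},\sigma_j^+y_j]$ has length $\kappa_jH/\ell_1$. These three segments form a path of length $H$ from $\iota_0z$ to $\iota_1z'$, and we must show that it is a geodesic. By (F2) and (F3), it suffices to show, for $j=1,2$, that $(y_j,0)$ minimizes the convex function
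\[
g(y,s)=d\big(\sigma_j^-y_{j-1},(y,s)\big)+d\big((y,s),\sigma_{j+1}^+y_{j+1}\big)
\]
on the copy of $\Pi$ shared by $Y_j$ and $Y_{j+1}$.

For small $s$, the tripod coordinates of $(y,s)$ remain on the same half-lines as those of $(y,0)$. Both distances can thus be computed in the Euclidean subspaces of Step 2:
\begin{align*}
g(y,s)={}&\big(|y-\rho_jy_{j-1}|^2+\kappa_j^2+s^2-2\kappa_js\chi_j\big)^{1/2}\\
&+\big(|y-\rho_{j+1}y_{j+1}|^2+\kappa_{j+1}^2+s^2-2\kappa_{j+1}s\chi_{j+1}\big)^{1/2}.
\end{align*}
Here $\chi_j$ is the cosine of the angle between the two translations \eqref{transl} at a glued end of $Y_j$. For $Y_2$ this is the angle between $(1,-3)$ and $(1,0)$, so $\chi_2=1/\sqrt{10}$. For $Y_1$ and $Y_3$ it is the angle between $(1,-3)$ and $(1,1)$, so $\chi_1=\chi_3=-1/\sqrt5$. By \eqref{offset},
\[
\nabla_yg(y_j,0)=\frac{\Delta_j}H-\frac{\Delta_j}H=0,\qquad\partial_sg(y_j,0)=-\frac{\ell_1}H(\chi_j+\chi_{j+1})>0 .
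\]
As $s\ge0$ on $\Pi$, the point $(y_j,0)$ is a minimizer.
\end{proof}

\begin{remark}\label{no-linear}
For three intersecting sets in a CAT(0) space and $d(x_0,p)=1$, the distance $d(x_n,x_{n+1})$ can be at least a constant multiple of $n^{-1/2}$. In particular, \eqref{cyclic} has no uniform linear rate of asymptotic regularity.
\end{remark}
\begin{proof}
Take $r=\theta=1$ and the sets $\iota_1(D),\iota_2(D),\iota_0(D)$. After $n$ cycles, $\iota_0(1)$ has moved to $\iota_0(e^{\ii n})$. Apply Lemma~\ref{cone} with $q=3(n+1)$ and $\varrho=c\sqrt q$. Then $x_n$ and $x_{n+1}$ have radii at least $\frac12$ and make the angle $|e^\ii-1|/\varrho$ at the apex.
\end{proof}

\subsubsection{A linear system with many time scales}

For $N\ge1$, let $I=\{(j,k)\in\mathbb Z^2:1\le j\le N,\ |k|<2^j\}$ and $E=\CC^I$, with the inner product linear in the first variable. Define $\Omega:E\to E$ by $(\Omega z)_{jk}=2\pi kz_{jk}$. For $\alpha\in(0,1)$, let
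\[
\Sigma_\alpha=\{re^{\ii t}:r\ge0,\ |t|\le\alpha\pi/2\}.
\]
In the next lemma, the $j$-th block of coordinates produces a pulse of width $2^{-j}$ at time $1$. The blocks are coupled by a triangular matrix, so that no pulse is disturbed by the wider ones.

\begin{lemma}\label{linear}
Let $N\ge1$ and $\alpha\in(0,1)$. There are $z_0\in E$ with $\|z_0\|\le1$ and a linear operator $G$ on $E$ with $\|G\|\le N2^N$ such that the following hold, where $z(t)=e^{t(\ii\Omega-G)}z_0$:
\begin{enumerate}
\item $\ip{Gz}z\in\Sigma_\alpha$ for all $z\in E$.
\item $|z_{jk}(t)|\le\frac32\,2^{-j}$ for all $(j,k)\in I$ and $t\in[0,1]$.
\item $\operatorname{Re}\ip{Gz(1)}{z(1)}\ge N^{1+\alpha}/48$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $(1-w)^{-\alpha}=\sum_{k\ge0}l_kw^k$. Then $0<l_k\le1$ and
\begin{equation}\label{lsum}
l_0+\dots+l_{q-1}=\prod_{k=1}^{q-1}\Big(1+\frac\alpha k\Big)\ge\prod_{k=1}^{q-1}\Big(1+\frac1k\Big)^\alpha=q^\alpha .
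\end{equation}
Define $L$ on $\CC^N$ by $(L\xi)_j=\sum_{j'=j}^Nl_{j'-j}\xi_{j'}$, so that $\|L\|\le N$. For $0<r<1$,
\[
\sum_{j\le j'}l_{j'-j}r^{j'-j}\xi_{j'}\overline{\xi_j}=\frac1{2\pi}\int_0^{2\pi}(1-re^{\ii t})^{-\alpha}\Big|\sum_j\xi_je^{-\ii jt}\Big|^2dt\in\Sigma_\alpha .
\]
Letting $r\to1$, we get $\ip{L\xi}\xi\in\Sigma_\alpha$.

Let $v_j\in E$ have the entries $(1-|k|2^{-j})^{1/2}$ at the positions $(j,k)$, and zeros elsewhere. Then $\|v_j\|^2=2^j$, and $\phi_j(t)=\ip{e^{\ii t\Omega}v_j}{v_j}$ is a Fej\'er kernel. Thus
\[
0\le\phi_j\le2^j=\phi_j(1),\qquad\int_0^1\phi_j(t)\,dt=1 .
\]
Put $Vz=(\ip z{v_j})_{j\le N}$, $G=\frac16V^*LV$, and $z_0=\sum_j2^{-j}v_j$. The norm bounds and the first claim follow.

Let $\xi(t)=Vz(t)$ and $\eta(t)=\frac16L\xi(t)$. By variation of constants,
\begin{align}
z(t)&=\sum_j\Big(2^{-j}e^{\ii t\Omega}v_j-\int_0^t\eta_j(s)e^{\ii(t-s)\Omega}v_j\,ds\Big),\label{duh1}\\
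\xi_j(t)&=2^{-j}\phi_j(t)-\int_0^t\phi_j(t-s)\eta_j(s)\,ds.\label{duh2}
\end{align}
Denote by $\|\cdot\|_1$ the norm of $L^1[0,1]$, and let $\mu=\max_j2^j\|\xi_j\|_1$. As $L$ is triangular with entries in $[0,1]$,
\[
\|\eta_j\|_1\le\frac16\sum_{j'\ge j}\mu2^{-j'}\le\frac\mu3\,2^{-j}.
\]
By \eqref{duh2}, $\mu\le1+\mu/3$. Hence $\mu\le\frac32$ and $\|\eta_j\|_1\le\frac122^{-j}$. The second claim now follows from \eqref{duh1}, and \eqref{duh2} gives $|\xi_j(1)-1|\le\frac12$.

The Volterra system \eqref{duh2} has real data and a unique continuous solution, so $\xi$ is real. Thus $\xi_j(1)\ge\frac12$ for all $j$, and by \eqref{lsum},
\[
\ip{Gz(1)}{z(1)}=\frac16\ip{L\xi(1)}{\xi(1)}\ge\frac1{24}\sum_{q=1}^Nq^\alpha\ge\frac{N^{1+\alpha}}{48}.\qedhere
\]
\end{proof}

\subsubsection{Proof of the lower bound}

We now build $m$ sets for which one cycle of projections approximates $e^{(\ii\Omega-G)/n}$. Proposition~\ref{rotation} provides the term $\ii\Omega$, and a slight tilt of the sets into an additional Euclidean factor provides $G$.

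\begin{proof}[Proof of Theorem~\ref{lower}]
Throughout, $n$ is large and the implied constants depend only on $m$. Apply Lemma~\ref{linear} with
\[
\alpha=1-\frac2m,\qquad N=\Big\lfloor\frac15\log_2n\Big\rfloor .
\]
Then $2^N\le n^{1/5}$, and $\|\Omega\|$, $\|G\|$ are $O(n^{1/4})$.

\emph{Step 1: the sets.} For each $(j,k)\in I$, apply Proposition~\ref{rotation} with $r=2\cdot2^{-j}$ and $\theta=2\pi k/n$. Let $Y$ be the product of the resulting spaces. Taking products of the embeddings, we obtain isometric embeddings $\iota_0,\iota_1,\iota_2$ of the polydisc
\[
D=\{z\in E:|z_{jk}|\le2\cdot2^{-j}\text{ for all }(j,k)\in I\}
\]
into $Y$. Put $\iota_i=\iota_0$ for $3\le i\le m$, $R_1=e^{\ii\Omega/n}$, and $R_i=Id$ for $i\ge2$. Then, for $1\le i\le m$,
\[
d(\iota_{i-1}z,\iota_iz')^2=\|R_iz-z'\|^2+\ell_i^2,\qquad\ell_i^2=O\Big(\sum_{(j,k)\in I}4^{-j}\frac{|k|}n\Big)=O\Big(\frac Nn\Big).
\]

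Let $\zeta=e^{2\pi\ii/m}$ and $w=1-\bar\zeta$. The argument of $w$ is $\frac\pi2-\frac\pi m=\frac{\alpha\pi}2$. So $w,\bar w$ are linearly independent over $\R$ and generate the cone $\Sigma_\alpha$. There are therefore unique Hermitian operators $A_+,A_-$ with
\[
G=m(wA_++\bar wA_-),
\]
and they are positive semidefinite by the first claim of Lemma~\ref{linear}. Let $A=A_++A_-$, so that $\|A\|=O(n^{1/4})$. Define $B_i:E\to E^2$ by $B_iz=(\zeta^iA_+^{1/2}z,\zeta^{-i}A_-^{1/2}z)$. Using $|w|^2=2\operatorname{Re}w$, we find that
\begin{equation}\label{Bi}
\begin{gathered}
B_i^*B_i=A,\qquad B_i^*B_{i-1}=A-\frac Gm,\\
\|(B_0-B_1)z\|^2=\frac2m\operatorname{Re}\ip{Gz}z .
\end{gathered}
\end{equation}
In the complete CAT(0) space $Y\times E^2$, define
\[
\Psi_iz=(\iota_iz,n^{-1/2}B_iz),\qquad D_i=\Psi_i(D).
\]
Each $\Psi_i$ maps segments to geodesics, so $D_i$ is compact and convex. Moreover, $\Psi_m=\Psi_0$ and
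\begin{equation}\label{dist}
d(\Psi_{i-1}z,\Psi_iz')^2=\|R_iz-z'\|^2+\frac1n\|B_{i-1}z-B_iz'\|^2+\ell_i^2 .
\end{equation}

\emph{Step 2: the orbit.} By \eqref{Bi}, the right-hand side of \eqref{dist} is minimized over $z'\in E$ at $z'=M_iz$, where
\[
M_i=\Big(Id+\frac An\Big)^{-1}\Big(R_i+\frac An-\frac G{mn}\Big)=R_i-\frac G{mn}+O(n^{-3/2}).
\]
Hence $P_{D_i}(\Psi_{i-1}z)=\Psi_i(M_iz)$ whenever $z$ and $M_iz$ lie in $D$. We have $M_i=Id+O(n^{-3/4})$ and
\[
M:=M_m\cdots M_1=e^{(\ii\Omega-G)/n}+O(n^{-3/2}).
\]
As $\operatorname{Re}\ip{Gz}z\ge0$, the exponential has norm at most $1$. It follows that, uniformly in $0\le t\le n$ and $0\le i\le m$,
\begin{equation}\label{track}
\|M_i\cdots M_1M^tz_0-z(t/n)\|=O(n^{-1/2}).
\end{equation}
This error is smaller than $\frac122^{-N}$ for large $n$. By the second claim of Lemma~\ref{linear}, all the points $M_i\cdots M_1M^tz_0$ lie in $D$. They therefore describe the first $mn+1$ projections of $\Psi_0z_0$ onto $D_1,\dots,D_m,D_1,\dots$. Let $\delta_1,\dots,\delta_{mn+1}$ be the lengths of these steps.

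\emph{Step 3: the sum of the squared steps.} Let $Q(z)=\|z\|^2+\frac1n\ip{Az}z$. The vector $(R_iz,n^{-1/2}B_{i-1}z)$ has squared norm $Q(z)$. Its orthogonal projection onto the graph of $n^{-1/2}B_i$ has squared norm $Q(M_iz)$. So, by \eqref{dist}, the step from $\Psi_{i-1}z$ has squared length $Q(z)-Q(M_iz)+\ell_i^2$. Summing, we get
\begin{equation}\label{energy}
\sum_{t=1}^{mn+1}\delta_t^2\le Q(z_0)+(mn+1)\max_i\ell_i^2=O(N).
\end{equation}

\emph{Step 4: the last step.} Let $z=M^nz_0$ and $z'=M_1z$. Since $\|B_1\|^2=\|A\|\le n$, \eqref{dist} gives
\[
n^{-1/2}\|(B_0-B_1R_1)z\|\le n^{-1/2}\|B_0z-B_1z'\|+\|z'-R_1z\|\le2\delta_{mn+1}.
\]
Furthermore, $\|B_1(R_1-Id)z\|=O(n^{-5/8})$. By \eqref{Bi}, \eqref{track} and the third claim of Lemma~\ref{linear},
\[
\|(B_0-B_1)z\|^2\ge\frac{N^{1+\alpha}}{24m}-O(n^{-1/4}).
\]
Hence $\delta_{mn+1}\ge c'N^{(1+\alpha)/2}/\sqrt n$, where $c'>0$ depends only on $m$.

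By \eqref{energy}, we can apply Lemma~\ref{cone} to $Y\times E^2$ with $q=mn+1$ and $\varrho=O(\sqrt N)$. Let $p$ be the apex and $x_0=(1,\Psi_0z_0)$. Step number $mn+1$ is the projection of $x_n$ onto $C_1$, so
\[
d(x_n,C_1)\ge\frac{\delta_{mn+1}}{3\varrho}\ge c''\frac{N^{\alpha/2}}{\sqrt n}
\]
for some $c''>0$ depending only on $m$. As $\alpha/2=\frac12-\frac1m$, the theorem follows.
\end{proof}

The examples can be combined, so that quadratic rates fail along a single orbit.

\begin{corollary}\label{single}
For every $m\ge3$ there are a complete CAT(0) space, closed convex subsets $C_1,\dots,C_m$ with a common point, and a starting point such that \eqref{cyclic} satisfies
\[
\limsup_{n\to\infty}\frac{\sqrt n\,d(x_n,C_1)}{(\log n)^\vartheta}=\infty\quad\text{for all }\vartheta<\frac12-\frac1m .
\]
In particular, $(x_n)$ has no quadratic rate of $P_1$-asymptotic regularity.
\end{corollary}
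\begin{proof}
For $j\ge1$, take the example of Theorem~\ref{lower} for some $n_j$ with $\log n_j\ge2^{j^2}$, and multiply its metric by $2^{-j}$. Form the product of these spaces, pointed at the common points, together with the products of the sets and of the starting points. The projections act coordinatewise. As $2^{-j}\ge(\log n_j)^{-1/j}$, we get
\[
\sqrt{n_j}\,d(x_{n_j},C_1)\ge c_m(\log n_j)^{\frac12-\frac1m-\frac1j}.\qedhere
\]
\end{proof}

By Remark~\ref{anchored}, the anchored iteration does have a quadratic rate for the same sets and the same starting point.

\end{document}
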